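# What does GeoLoRA integrate? The small-step limit of rank adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-adaptive low-rank training methods are derived as time integrators, yet their error bounds do not identify the differential equation they solve: a term measuring the normal component of the gradient remains as the learning rate $\lambda$ and the truncation threshold $\vartheta$ tend to zero. We determine the limit for GeoLoRA. For generic losses it is the full gradient flow if $\vartheta\ll\lambda^2$, although the method never evaluates a normal component. It is the fixed-rank flow if $\vartheta\gg\lambda^2$. For the rank-adaptive BUG integrator behind DLRT, the transition lies at $\vartheta\sim\lambda$, so the single backward pass of GeoLoRA costs exactly one power of $\lambda$. At the critical scale $\vartheta=\kappa\lambda^2$, GeoLoRA follows the fixed-rank flow until an explicit curvature term reaches $\kappa$. It then fills its rank by a Krylov process and continues on the full flow, with error $O(\lambda)$. With nondegenerate gradient noise, adaptation is all or nothing for every vanishing threshold: an $n\times n$ adapter spends at most $\lceil\log_2 n\rceil$ iterations between its initial rank and full rank.

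## 1 Introduction

Low-rank adapters make the fine-tuning of large networks affordable, but their rank has to be chosen. Dynamical low-rank methods choose it during training, by enlarging the bases, taking a gradient step, and discarding small singular values. DLRT (Schotthöfer et al., 2022) does this with the rank-adaptive basis update and Galerkin (BUG) integrator of Ceruti et al. (2022). GeoLoRA (Schotthöfer et al., 2024) uses the parallel integrator of Ceruti et al. (2023). It sets one block of the augmented coefficient matrix to zero and thereby needs only one backward pass.

Both methods satisfy an error bound of the form
$$c_1\varepsilon+c_2\lambda+c_3\vartheta/\lambda ,$$
where $\varepsilon$ bounds the part of the gradient that is normal to the low-rank manifold. Theorem 3 of Schotthöfer et al. (2024) states this bound twice, once against the full gradient flow and once against the fixed-rank Riemannian flow. These are different curves, and the iterates can converge to at most one of them.

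In this paper, we ask which curve GeoLoRA converges to. For generic data, exact gradients and a nonzero initial adapter, the answer is as follows.

| Threshold | GeoLoRA, parallel integrator | DLRT, BUG integrator |
|---|---|---|
| $\vartheta\ll\lambda^2$ | full flow | full flow |
| $\vartheta=\kappa\lambda^2$ | fixed-rank flow until a time $t_*(\kappa)$, then full flow | full flow |
| $\lambda^2\ll\vartheta\ll\lambda$ | fixed-rank flow | full flow |
| $\lambda\ll\vartheta\ll1$ | fixed-rank flow | fixed-rank flow |

Our contributions are:

- We prove that the unmodified parallel and BUG integrators generically converge to the exact solution, from any positive initial rank and with no assumption on the normal component. The threshold exponents are sharp (Theorem 1).
- At the critical scale we identify a family of limit curves, prove first-order convergence to them, and give the exact rank of every iterate (Theorem 2).
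- For stochastic gradients with a bounded density, we determine the limit and show that no vanishing threshold sustains an intermediate rank (Theorem 3).

## 2 Related Work

Dynamical low-rank approximation goes back to Koch and Lubich (2007). The error bounds of Ceruti et al. (2022, 2023) assume a small normal component, and Dolbeault et al. (2026) note that the analyses of later rank-adaptive and high-order variants still depend on such assumptions. Some hypothesis is necessary. Hauck and Schnake (2022), Appelö and Cheng (2024) and Dolbeault et al. (2026) give problems on which the rank-adaptive BUG integrator fails however small the tolerance is. Theorem 1 shows that such failures of convergence are nongeneric.

Known remedies supply the missing normal information. They include step truncation (Dolbeault et al., 2026), merged prediction spaces (Appelö and Cheng, 2024), monitoring of the normal component (Dektor et al., 2020), and step rejection (Ceruti et al., 2023). The last of these was introduced because the projection error is uncontrolled, especially once the parallel integrator drops its block. In fine-tuning, Xue et al. (2026) show that the factor gradients at one iterate carry no information on the normal component, and they add probes to estimate it. We study the methods without any such addition.

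The second-order geometry used in Lemma 1 is classical (Absil and Malick, 2012; Feppon and Lermusiaux, 2018), and Olikier et al. (2022) give a nonasymptotic bound of the same order. The subspaces in Theorem 2 are a block form of those in the orthogonal tridiagonalization of Saunders, Simon and Yip (1988). To our knowledge, neither has been used to find the limit of a rank-adaptive integrator.

## 3 Rank growth: what a single step can see

Let $n\ge2$, let $\|\cdot\|$ be the Frobenius norm, and let $\mathcal M_r$ be the manifold of $n\times n$ matrices of rank $r$. Write $\mathcal T_jW$ for a best rank-$j$ approximation and $e_j(W)=\|W-\mathcal T_jW\|$. For subspaces $\mathcal U,\mathcal V$ with orthogonal projectors $P_{\mathcal U},P_{\mathcal V}$, put
$$P_{\mathcal U,\mathcal V}Z=Z-P_{\mathcal U}^\perp ZP_{\mathcal V}^\perp .$$
If $\mathcal U,\mathcal V$ are the column and row spaces of $W$, this is the tangent projection $P(W)$. In particular, $P(0)=0$, and $P(W)=I$ for invertible $W$.

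Let $F$ be a vector field, for instance $F=-\nabla\mathcal L$. The full flow and the fixed-rank flow from $W_0\in\mathcal M_r$ are
$$\dot W=F(W),\qquad \dot Y=P(Y)F(Y),\qquad W(0)=Y(0)=W_0. \tag{1}$$
We denote by $[0,T_Y)$ the maximal interval on which $Y$ exists in $\mathcal M_r$.

As shown in the proof of Theorem 1 of Schotthöfer et al. (2024), one GeoLoRA iteration with negative gradient $f_k$ is
$$\widehat W_k=W_k+\lambda P(W_k)f_k,\qquad W_{k+1}=\mathcal T_j\widehat W_k,\quad j=\min\{i:e_i(\widehat W_k)\le\vartheta\}. \tag{2}$$
Here $\vartheta$ bounds the norm of the discarded part, as in their error analysis. In the *deterministic case* we allow $f_k=F(W_k)+O(\lambda)$. This also covers the parallel integrator with exact or Runge–Kutta substeps and no step rejection.

The BUG integrator uses the same truncation, but it makes a Galerkin step in augmented spaces $\widehat{\mathcal U}\supseteq\mathcal U$, $\widehat{\mathcal V}\supseteq\mathcal V$. With $F_k=F(W_k)$, we only need the following consequences of its S-, K- and L-steps:
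$$\widehat W_k=W_k+\lambda P_{\widehat{\mathcal U}}F_kP_{\widehat{\mathcal V}}+O(\lambda^2),\qquad P_{\widehat{\mathcal U}}^\perp F_kP_{\mathcal V}=O(\lambda),\qquad P_{\mathcal U}F_kP_{\widehat{\mathcal V}}^\perp=O(\lambda). \tag{3}$$
The constants in these $O$-terms depend only on local bounds for $F$ and its derivative.

Two normal matrices are attached to a pair $(W,f)$:
$$G(W,f)=P_{\mathcal U}^\perp fP_{\mathcal V}^\perp,\qquad N(W,f)=P_{\mathcal U}^\perp f\,W^+f\,P_{\mathcal V}^\perp ,$$
where $W^+$ is the pseudoinverse. In orthonormal coordinates with $W=\operatorname{diag}(S,0)$, they are the blocks $G=f_{22}$ and $N=f_{21}S^{-1}f_{12}$. The normal gradient $G$ measures how much additional rank would help. The matrix $N$ is half the second fundamental form of $\mathcal M_r$ in the direction $P(W)f$.

**Lemma 1.** *Let $\widehat W=W+\lambda P(W)f$. Uniformly for $W$ in a compact subset of $\mathcal M_r$ and bounded $f$,*
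$$\widehat W-\mathcal T_r\widehat W=-\lambda^2N(W,f)+O(\lambda^3).$$

The proof is in Appendix A. Thus GeoLoRA raises the rank when the curvature term $\lambda^2\|N\|$ exceeds $\vartheta$, whatever the value of $G$. The new singular values are of order $\lambda^2$, so Lemma 1 gives no control over the next step. The analysis must follow them from there.

## 4 The small-step limit

### 4.1 The switched flow and the rank cascade

Let $1\le r<n$ and $d=n-r$. In the deterministic case put
$$\phi(t)=\|N(Y(t),F(Y(t)))\|,\qquad t_*=\inf\{t<T_Y:\phi(t)>\kappa\}, \tag{4}$$
with $t_*=T_Y$ if the set is empty. The **switched flow** $X$ equals $Y$ on $[0,t_*)$. If $t_*<T_Y$, it continues for $t\ge t_*$ as the full flow from $W_*=Y(t_*)$. We then write $G_*$ and $N_*$ for the $d\times d$ blocks $G(W_*,F(W_*))$ and $N(W_*,F(W_*))$.

The iterations just after the switch are described by a recursion that does not involve $\lambda$. For $G\in\mathbb R^{d\times d}$ and $s$-dimensional subspaces $\mathcal U_0,\mathcal V_0\subseteq\mathbb R^d$, let $Z_0=0$ and
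$$\mathcal U_{j+1}=\mathcal U_j+G\mathcal V_j,\qquad \mathcal V_{j+1}=\mathcal V_j+G^\top\mathcal U_j,\qquad Z_{j+1}=Z_j+P_{\mathcal U_j,\mathcal V_j}G. \tag{5}$$
We call $G$ **regular** for $(\mathcal U_0,\mathcal V_0)$ if it is invertible and, for all $j\ge1$,
$$\operatorname{rank}Z_j=q_j:=\min\{(j+1)s,d\}.$$

The data are **nondegenerate** if $\phi<\kappa$ on $[0,t_*)$ and, when $t_*<T_Y$, the following hold.

- **(a)** Either $t_*=0$ and $\phi(0)>\kappa$, or $t_*>0$ and $\phi'(t_*)>0$.
- **(b)** The least integer $s\ge1$ with $e_s(N_*)\le\kappa$ satisfies $e_s(N_*)<\kappa$ and $\sigma_s(N_*)>\sigma_{s+1}(N_*)$, where $\sigma_{d+1}=0$.
- **(c)** $G_*$ is regular for the leading $s$-dimensional left and right singular subspaces of $N_*$.

If $t_*>0$, then $\|N_*\|=\kappa$, and so $s=1$.

### 4.2 Analysis

**Tangent information generically recovers the full flow.** Let
$$\mathcal S=\{W:\operatorname{rank}W<n,\ P(W)F(W)=0\}$$
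be the set of rank-deficient stationary points. These must be excluded, since the tangent step vanishes there.

**Theorem 1 (Convergence without a tangency assumption).** *Let $F_0$ be a $C^\infty$ vector field on $\mathbb R^{n\times n}$. For Lebesgue-almost every polynomial $p$ of degree at most $n^2$, the field $F=F_0-\nabla p$ has the following properties in the deterministic case.*

1. *The set $\mathcal S$ is countable.*
2. *Suppose that the full flow from $W_0$ exists on $[0,T]$ and avoids $\mathcal S$. Then*
$$\max_{k\lambda\le T}\|W_k-W(k\lambda)\|\to0\qquad(\lambda\to0)$$
*for GeoLoRA if $\vartheta=o(\lambda^2)$, and for BUG if $\vartheta=o(\lambda)$.*
3. *Suppose that $W_0\in\mathcal M_r$ with $1\le r<n$, that $T<T_Y$, and that $\vartheta\to0$. If $\vartheta/\lambda^2\to\infty$ for GeoLoRA, or $\vartheta/\lambda\to\infty$ for BUG, then for small $\lambda$ the rank stays $r$ and $\max_{k\lambda\le T}\|W_k-Y(k\lambda)\|=O(\lambda)$.*

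The proof is in Appendix B. For gradient fields, the perturbation replaces $\mathcal L$ by $\mathcal L+p$, with arbitrarily small coefficients allowed. Part 2 excludes only countably many trajectories, so it applies to almost every initial matrix of each positive rank. Part 3 needs no perturbation.

**At the critical scale, curvature selects the limit.** The choice $\vartheta=\kappa\lambda^2$ is the natural one, because it balances $\lambda$ and $\vartheta/\lambda$ in the known bound. There the limit depends on $\kappa$.

**Theorem 2 (Switching law).** *Let $F$ be $C^1$, bounded and Lipschitz, let $W_0\in\mathcal M_r$ with $1\le r<n$, and let $\vartheta=\kappa\lambda^2$ with $\kappa>0$. Suppose that the data are nondegenerate. Let $T$ be in the domain of $X$, with $X(t)$ invertible for $t_*<t\le T$. Then deterministic GeoLoRA satisfies*
$$\max_{k\lambda\le T}\|W_k-X(k\lambda)\|=O(\lambda).$$
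*If $t_*<T$, then for small $\lambda$ there is an index $k_*$ with $k_*\lambda=t_*+O(\lambda)$ and*
$$\operatorname{rank}W_k=\min\{n,\ r+s\,(k-k_*)_+\}\qquad(k\lambda\le T).$$
*Moreover, for every $C^1$, bounded, Lipschitz field $F_0$, the data with $F=F_0+\Gamma$ are nondegenerate for almost every $(W_0,\Gamma,\kappa)\in\mathcal M_r\times\mathbb R^{n\times n}\times(0,\infty)$.*

The proof is in Appendix C. Since $G_*$ is invertible, $X$ is always invertible on some interval after $t_*$. For $\kappa<\phi(0)$, the theorem is a first-order error bound against the full flow with no $\varepsilon$ term. The rank grows linearly although the bases double in each iteration. If $t_*>0$, it grows by exactly one per iteration.

**With noise, adaptation is all or nothing.** In the *stochastic case*, $f_k=f(W_k,\xi_k)$ with i.i.d. $\xi_k$, and $F(W)=\mathbb Ef(W,\xi)$. Like Schotthöfer et al. (2024), we assume that $f$ is bounded by $B$ and $L$-Lipschitz in $W$. We also assume that, for every $W$, the law of $f(W,\xi)$ has a density on $\mathbb R^{n\times n}$ bounded by a constant $\beta$. We define $t_*$ and $X$ as before, now with
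$$\phi(t)=\operatorname*{ess\,sup}_\xi\|N(Y(t),f(Y(t),\xi))\|.$$

**Theorem 3 (All or nothing).** *Consider stochastic GeoLoRA with $W_0\in\mathcal M_r$, $1\le r<n$, and any threshold $\vartheta(\lambda)\to0$.*

1. *Let $T<T_Y$. With probability tending to one, the following holds for $k\lambda\le T$. Either the rank stays $r$, or it leaves $r$, takes values strictly between $r$ and $n$ for at most $\lceil\log_2(n-r)\rceil$ iterates, and equals $n$ from then on.*
2. *Suppose that $\vartheta/\lambda^2\to\kappa\in[0,\infty]$ and that $\phi<\kappa$ on $[0,t_*)$. Then, for every $T$ in the domain of $X$,*
$$\max_{k\lambda\le T}\|W_k-X(k\lambda)\|\to0\quad\text{in probability.}$$

The proof is in Appendix D. No genericity of the loss is needed, and $X$ may have low rank at all times. The condition in part 2 excludes only countably many $\kappa$, because an excluded value is taken by the running maximum of $\phi$ on a whole interval. For $\kappa=0$, the density assumption gives $t_*=0$.

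### 4.3 Zero initialization

Adapters are often started with $S_0=0$ and bases spanning $r_0$-dimensional spaces $\mathcal U_0,\mathcal V_0$. Suppose that the first step uses separate gradient tapes, one of the two options of Schotthöfer et al. (2024). Then $\widehat W_0=\lambda P_{\mathcal U_0,\mathcal V_0}f_0$. This is the first step after a switch, with $r=0$, $s=r_0$ and $N_*=0$, so Steps 3 and 4 of Appendix C.2 apply.

Hence, if $F(0)$ is regular for $(\mathcal U_0,\mathcal V_0)$, deterministic GeoLoRA with $\vartheta=\kappa\lambda^2$ switches immediately for every $\kappa>0$. While the full flow remains invertible, the error is $O(\lambda)$ and the rank at step $k\ge1$ is $\min\{n,(k+1)r_0\}$.

## 5 Explicit Examples

**A continuum of limits.** Let $n=2$ and $\mathcal L(W)=-W_{22}$, so that $F=\operatorname{diag}(0,1)$. With $u=(\cos\theta,\sin\theta)^\top$, substitution shows that
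$$Y=\frac{uu^\top}{\cos\theta},\qquad \dot\theta=\sin\theta\cos^2\theta$$
solves the rank-one flow, and that
$$\|G\|=\cos^2\theta,\qquad \phi=\sin^2\theta\cos^3\theta .$$
Start at a small $\theta_0>0$. Then $\phi$ increases up to $\kappa_c=\frac25(\frac35)^{3/2}$. For $\kappa\in(\phi(0),\kappa_c)$ the data are nondegenerate, and the switch occurs at the first angle $\theta_*$ with $\phi=\kappa$. Afterwards, $X_{11}=\cos\theta_*$ and $\det X=(t-t_*)\cos\theta_*$. Theorem 2 therefore applies for all $T$, and each such $\kappa$ gives a different limit. The normal gradient is largest at $t=0$, yet GeoLoRA adds rank only after it has decreased.

**Matrix regression.** Take $\mathcal L(W)=\frac12\|W-W_{\rm target}\|^2$ with a target of rank five, as in the toy problem of Schotthöfer et al. (2024). Start from rank one, and cut off the field outside a large ball. Add bounded, centred noise with a bounded density.

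If $\lambda^2\ll\vartheta\ll1$, Theorem 3 keeps the rank at one on $[0,T]$ for every $T<T_Y$. If $\vartheta\ll\lambda^2$, its proof shows that the rank becomes $n$ in vanishing time. The limit is then $e^{-t}W_0+(1-e^{-t})W_{\rm target}$, which has rank at most six. For $n>5$, no vanishing threshold makes the method settle at rank five on these intervals.

## 6 Conclusion

The differential equation integrated by GeoLoRA is selected by $\vartheta/\lambda^2$. Curvature creates the first new direction, and the normal gradient then drives a cascade to full rank. This generically removes the modelling error of the parallel integrator, and the BUG integrator achieves the same with a threshold larger by one power of $\lambda$.

The results concern one square layer, plain gradient steps, and the limit $\lambda\to0$ on bounded time intervals. Their constants depend on the data, including the singular values along the fixed-rank flow. Theorem 1 gives no rate, and Theorem 2 stops before the switched flow next loses rank. The theorems do not cover the large relative thresholds used in the GeoLoRA experiments.

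## References

- P.-A. Absil, J. Malick. Projection-like retractions on matrix manifolds. *SIAM J. Optim.* 22, 2012.
- D. Appelö, Y. Cheng. Robust implicit adaptive low rank time-stepping methods for matrix differential equations. arXiv:2402.05347, 2024.
- S. Bobkov, G. Chistyakov. Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.* 199, 2014.
- G. Ceruti, J. Kusch, C. Lubich. A rank-adaptive robust integrator for dynamical low-rank approximation. *BIT* 62, 2022.
- G. Ceruti, J. Kusch, C. Lubich. A parallel rank-adaptive integrator for dynamical low-rank approximation. arXiv:2304.05660, 2023.
- A. Dektor, A. Rodgers, D. Venturi. Rank-adaptive tensor methods for high-dimensional nonlinear PDEs. arXiv:2012.05962, 2020.
- M. Dolbeault, P. Sachsenmaier, F. Zoccolan. Accurate rank-controlled step-truncation methods for matrix differential equations. arXiv:2611.29710, 2026.
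- F. Feppon, P. Lermusiaux. A geometric approach to dynamical model order reduction. *SIAM J. Matrix Anal. Appl.* 39, 2018.
- C. Hauck, S. Schnake. A predictor-corrector strategy for adaptivity in dynamical low-rank approximations. arXiv:2209.00550, 2022.
- E. Kieri, B. Vandereycken. Projection methods for dynamical low-rank approximation of high-dimensional problems. *Comput. Methods Appl. Math.* 19, 2019.
- O. Koch, C. Lubich. Dynamical low-rank approximation. *SIAM J. Matrix Anal. Appl.* 29, 2007.
- G. Olikier, K. Gallivan, P.-A. Absil. Low-rank optimization methods based on projected projected-gradient descent that accumulate at Bouligand stationary points. arXiv:2201.03962, 2022.
- M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218, 2008.
- M. Saunders, H. Simon, E. Yip. Two conjugate-gradient-type methods for unsymmetric linear equations. *SIAM J. Numer. Anal.* 25, 1988.
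- S. Schotthöfer, E. Zangrando, J. Kusch, G. Ceruti, F. Tudisco. Low-rank lottery tickets: finding efficient low-rank neural networks via matrix differential equations. *NeurIPS*, 2022.
- S. Schotthöfer, E. Zangrando, G. Ceruti, F. Tudisco, J. Kusch. GeoLoRA: Geometric integration for parameter efficient fine-tuning. arXiv:2410.18720, 2024.
- P. Xue, G. Fan, G.-Y. Chen, X. Chen. From what is used to what is missing: rethinking dynamic rank in LoRA. arXiv:2611.07349, 2026.

## A Overview and auxiliary results

**Nearby tangent spaces.** Let $W,W'$ have arbitrary ranks. The identities $P_{\mathcal U'}^\perp P_{\mathcal U}=P_{\mathcal U'}^\perp(W-W')W^+$ and $P_{\mathcal V}P_{\mathcal V'}^\perp=W^+(W-W')P_{\mathcal V'}^\perp$ give
$$\|(I-P(W'))P(W)\|_{\rm op}\le2\|W^+\|\,\|W-W'\|. \tag{6}$$
The adjoint $P(W)(I-P(W'))$ obeys the same bound.

**Block elimination.** If $H$ is invertible and $\Sigma=B_3-B_2H^{-1}B_1$, then
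$$\begin{pmatrix}H&B_1\\B_2&B_3\end{pmatrix}=\begin{pmatrix}I&0\\B_2H^{-1}&I\end{pmatrix}\begin{pmatrix}H&0\\0&\Sigma\end{pmatrix}\begin{pmatrix}I&H^{-1}B_1\\0&I\end{pmatrix}. \tag{7}$$
Suppose that both multipliers $B_2H^{-1}$ and $H^{-1}B_1$ are $O(\delta)$, with $\delta$ small. Then the singular values of the left side agree with those of $\operatorname{diag}(H,\Sigma)$ up to factors $1+O(\delta)$. The projectors onto their column and row spaces agree up to $O(\delta)$.

**Proof of Lemma 1.** Take coordinates with $W=\operatorname{diag}(S,0)$. By (7), the matrix
$$A=\widehat W+\operatorname{diag}\big(0,\lambda^2f_{21}(S+\lambda f_{11})^{-1}f_{12}\big)$$
has rank $r$, and $\widehat W-A=-\lambda^2N+O(\lambda^3)$. Near $\mathcal M_r$, the nearest-point map $\mathcal T_r$ is smooth, with derivative $P(A)$ at $A$. Hence
$$\widehat W-\mathcal T_r\widehat W=(I-P(A))(\widehat W-A)+O(\lambda^4).$$
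Now use $P(A)=P(W)+O(\lambda)$ and $P(W)N=0$. ∎

The next lemma is standard; compare Kieri and Vandereycken (2019).

**Lemma 2.** *Let $T<T_Y$, and let $Y_k$ be the iterates of (2) or (3) with truncation to the fixed rank $r$. Then $\max_{k\lambda\le T}\|Y_k-Y(k\lambda)\|$ is $O(\lambda)$ in the deterministic case. For (2) in the stochastic case, it tends to zero in probability.*

*Proof.* Let $\mathcal K\subset\mathcal M_r$ be a compact neighbourhood of $Y([0,T])$. Until the iterates leave $\mathcal K$, smoothness of $\mathcal T_r$ gives
$$Y_{k+1}=Y_k+\lambda P(Y_k)F(Y_k)+\lambda m_k+O(\lambda^2).$$
Here $m_k$ is zero in the deterministic case and a bounded martingale difference otherwise. By Doob's inequality, the largest partial sum of the $\lambda m_k$ is $O(\sqrt\lambda)$ in $L^2$. The field $P(\cdot)F(\cdot)$ is Lipschitz on $\mathcal K$. Gronwall's inequality gives the estimate up to the exit time, and the estimate rules out an exit, with probability tending to one in the stochastic case. ∎

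Throughout, $k_*$ denotes the first index with $e_r(\widehat W_k)>\vartheta$. Since $\sigma_r$ is bounded below on $\mathcal K$ and $\vartheta\to0$, we have $W_k=Y_k$ for $k\le k_*$, as long as these iterates stay in $\mathcal K$.

## B Convergence without a tangency assumption

Part 3 of Theorem 1 follows from Lemma 2, because on $\mathcal K$ the tail $e_r(\widehat W_k)$ is $O(\lambda^2)$ for GeoLoRA and $O(\lambda)$ for BUG. For part 2, we show that a limit curve can spend time at deficient rank only where a certain function vanishes, and that generic fields do not allow this.

### B.1 The generic set

For $1\le\rho<n$ and $W\in\mathcal M_\rho$, define
$$M(W,f)=P_{\mathcal V}f^\top G(W,f)f^\top P_{\mathcal U},\qquad h(W,f)=\det(G^\top G+P_{\mathcal V})\,\|N\|^2\,\|M\|^2 .$$
In adapted coordinates,
$$h=(\det f_{22})^2\,\|f_{21}S^{-1}f_{12}\|^2\,\|f_{21}^\top f_{22}f_{12}^\top\|^2 .$$
Thus $h$ is smooth on $\mathcal M_\rho\times\mathbb R^{n\times n}$, and $h(W,\cdot)$ is a nonzero polynomial for every $W$. The following lemma is an instance of Thom's jet transversality argument.

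**Lemma 3.** *For almost every $p$, the set $\mathcal S$ is countable and the following holds. For every Lipschitz curve $Q$ and every $1\le\rho<n$, there are only countably many $t$ with*
$$Q(t)\in\mathcal M_\rho,\qquad \dot Q(t)=P(Q(t))F(Q(t))\ne0,\qquad h(Q(t),F(Q(t)))=0. \tag{8}$$

*Proof.* Write $F_p=F_0-\nabla p$ and $v=P(W)F_p(W)$. Varying the linear part of $p$ changes $v$ by an arbitrary tangent vector. By parametric transversality, for almost every $p$ the zeros of $v$ on each $\mathcal M_\rho$ are nondegenerate, hence isolated. So $\mathcal S$ is countable.

Fix $\rho$ and a partial derivative $g=\partial_f^\alpha h$. Put $w=\nabla_fg(W,F_p(W))$, and define smooth functions of $(W,p)$ by
$$\psi_0=g(W,F_p(W)),\qquad \psi_{j+1}=D_W\psi_j[v].$$
By induction, for $j\ge1$,
$$\psi_j=\langle w,D^jF_p(W)[v,\dots,v]\rangle+\big(\text{a function of }W,F_p(W),\dots,D^{j-1}F_p(W)\big).$$

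Consider a point with $v\ne0$ and $w\ne0$, and choose a linear form $\ell$ with $\ell(v)\ell(w)\ne0$. Vary $p$ in the direction $\ell(\,\cdot-W)^{j+1}$, where $0\le j<n^2$. At $W$, this leaves $\psi_0,\dots,\psi_{j-1}$ unchanged and changes $\psi_j$ at the rate $-(j+1)!\,\ell(v)^j\ell(w)\ne0$. Hence $(\psi_0,\dots,\psi_{n^2-1})$ is a submersion on the open set $\{v\neq0,\ w\ne0\}$.

Its zero set there has codimension $n^2>\dim\mathcal M_\rho$, so it projects to a null set of polynomials. We discard these null sets for all $\rho$ and $\alpha$.

Now let $t$ satisfy (8). The polynomial $h(Q(t),\cdot)$ vanishes to finite order at $F(Q(t))$, so some $\alpha$ gives $\psi_0=0$ and $w\ne0$ at $Q(t)$. Let $I_\alpha$ be the set of times satisfying (8) for which this $\alpha$ works.

If $\psi_j\circ Q$ vanishes on a subset of $I_\alpha$, the chain rule shows that $\psi_{j+1}\circ Q$ vanishes at the non-isolated points of that subset. A subset of $\mathbb R$ has only countably many isolated points. So $\psi_0,\dots,\psi_{n^2-1}$ all vanish at $Q(t)$ for all but countably many $t\in I_\alpha$. By the choice of $p$, they have no common zero with $v,w\ne0$. Thus every $I_\alpha$ is countable. ∎

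### B.2 Proof of Theorem 1, part 2

Fix $p$ as in Lemma 3. Cut off $F$ smoothly outside an open ball containing $W([0,T])$. The argument below identifies every limit curve with $W$ until it first leaves the ball. It therefore never leaves, and the cutoff does not affect the iterates for small $\lambda$.

For GeoLoRA, put $D_k=P(W_k)F_k$ and $E_k=0$. For BUG, put
$$D_k=P_{\widehat{\mathcal U}}F_kP_{\widehat{\mathcal V}},\qquad E_k=(P_{\widehat{\mathcal U}}-P_{\mathcal U})F_k(P_{\widehat{\mathcal V}}-P_{\mathcal V}).$$
In both cases $W_{k+1}=W_k+\lambda D_k+o(\lambda)$ uniformly in $k$, and
$$\|D_k\|^2=\langle D_k,F_k\rangle,\qquad D_k=P(W_k)F_k+E_k+O(\lambda),\qquad P(W_k)E_k=0. \tag{9}$$

Let $D^\lambda(t)=D_{\lfloor t/\lambda\rfloor}$. Every sequence $\lambda\to0$ has a subsequence along which the interpolated iterates converge uniformly to a Lipschitz curve $Q$, with $D^\lambda\rightharpoonup\dot Q$ weakly in $L^2$. It suffices to show that $Q=W$.

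**Step 1 – The limit solves the projected equation.** By (9), $F_k-D_k$ is normal at $W_k$ up to $O(\lambda)$. Hence (6) gives $P(Q)D^\lambda\to P(Q)F(Q)$ pointwise and boundedly. It follows that $P(Q)\dot Q=P(Q)F(Q)$ almost everywhere.

If $Q$ is differentiable at a non-isolated point of $\{t:Q(t)\in\mathcal M_\rho\}$, its derivative there is tangent to $\mathcal M_\rho$. Therefore
$$\dot Q=P(Q)F(Q)\quad\text{almost everywhere.} \tag{10}$$

**Step 2 – The velocities converge strongly.** By (9) and (10),
$$\int\|D^\lambda\|^2=\int\langle D^\lambda,F(Q)\rangle+o(1)\longrightarrow\int\langle\dot Q,F(Q)\rangle=\int\|\dot Q\|^2 .$$
So $D^\lambda\to\dot Q$ strongly in $L^2$. By continuity of translations, $D^\lambda(\cdot+\lambda)$ has the same limit on compact subintervals. Along a further subsequence, for almost every $t$ and with $k=\lfloor t/\lambda\rfloor$, both $D_k$ and $D_{k+1}$ tend to $P(Q(t))F(Q(t))$.

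**Step 3 – Deficient rank forces $h=0$.** Fix such a $t$ with $Q=Q(t)\in\mathcal M_\rho$ and $1\le\rho<n$. For $i\in\{k,k+1\}$, (6) and (9) give
$$E_i=(I-P(W_i))D_i+O(\lambda)\to0,\qquad G(W_i,F_i)=F_i-D_i+E_i+O(\lambda)\to G(Q,F(Q)).$$

If $G(Q,F(Q))$ has rank less than $n-\rho$, then $h(Q,F(Q))=0$. Otherwise, lower semicontinuity of the rank gives, for small $\lambda$,
$$\operatorname{rank}W_i\ge\rho,\qquad n-\operatorname{rank}W_i\ge\operatorname{rank}G(W_i,F_i)\ge n-\rho .$$
So $W_k$ and $W_{k+1}$ both have rank exactly $\rho$, and $W_k\to Q$ within $\mathcal M_\rho$.

For GeoLoRA, this implies $e_\rho(\widehat W_k)\le\vartheta=o(\lambda^2)$, and Lemma 1 gives $N(Q,F(Q))=0$. For BUG, (3) gives
$$M(W_k,F_k)=P_{\mathcal V}F_k^\top E_kF_k^\top P_{\mathcal U}+O(\lambda)\to0,$$
so $M(Q,F(Q))=0$. In every case $h(Q,F(Q))=0$.

**Step 4 – Identification of the limit.** By Step 3, (10) and Lemma 3, for almost every $t$ the matrix $Q(t)$ is invertible or belongs to $\mathcal S$. This includes rank zero, since $0\in\mathcal S$. Hence $\dot Q=\chi F(Q)$, where $\chi$ is the indicator of invertibility. Uniqueness for Lipschitz fields gives $Q(t)=W\big(\int_0^t\chi\big)$. Since $W$ avoids $\mathcal S$, so does $Q$. Thus $\chi=1$ almost everywhere, and $Q=W$. ∎

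## C The switching law

### C.1 Regularity of the cascade

Let $U_0,V_0$ be basis matrices of $\mathcal U_0,\mathcal V_0$. The spaces $\mathcal U_j$ and $\mathcal V_j$ in (5) are spanned by the first $j+1$ blocks of
$$[U_0,\ GV_0,\ GG^\top U_0,\ \dots]\qquad\text{and}\qquad[V_0,\ G^\top U_0,\ G^\top GV_0,\ \dots]. \tag{11}$$
They have dimension at most $q_j$, and by induction they contain the column and row spaces of $Z_j$. For regular $G$ and $j\ge1$, they therefore equal those spaces.

**Lemma 4.** *For fixed $\mathcal U_0,\mathcal V_0$, almost every $G$ is regular.*

*Proof.* After orthogonal changes of basis, both spaces are spanned by the first $s$ unit vectors. Let $G^\circ$ have diagonal entries $1$, entries $1/4$ at distance $s$ from the diagonal, and zeros elsewhere. It is strictly diagonally dominant, hence invertible. For $G=G^\circ$, the first $d$ columns of each matrix in (11) form an invertible triangular matrix. So $\mathcal U_j=\mathcal V_j$ is spanned by the first $q_j$ unit vectors.

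Grouping indices modulo $s$ splits $Z_j$ into symmetric tridiagonal matrices. In each, the entry $(a,a)$ is $(j+1-a)_+$ and the entry $(a,a+1)$ is $(j+1-a)_+/4$. Leading blocks of size at most $j$ are strictly diagonally dominant. The leading block of size $j+1$, if present, has determinant $-1/16$ times that of size $j-1$. All entries outside this block vanish. Hence $\operatorname{rank}Z_j=q_j$ for all $j\ge1$.

The first $d$ columns of both matrices in (11) are independent off the zero set of a polynomial in $G$ that does not vanish at $G^\circ$. Off this set the projectors in (5), and hence $Z_j$, are rational functions of $G$. A $q_j\times q_j$ minor that is nonzero at $G^\circ$ is nonzero almost everywhere. Intersecting over $j$ proves the lemma. ∎

### C.2 Proof of Theorem 2

**Step 1 – The switching time.** By Lemmas 1 and 2, on compact subintervals of $[0,T_Y)$ and for $k\le k_*$,
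$$W_k=Y(k\lambda)+O(\lambda),\qquad \lambda^{-2}e_r(\widehat W_k)=\phi(k\lambda)+O(\lambda).$$
If $T<t_*$, the rank never changes and we are done. If $T=t_*$, we enlarge $T$ slightly. So let $T>t_*$. Condition (a) and the inequality $\phi<\kappa$ on $[0,t_*)$ give $k_*\lambda=t_*+O(\lambda)$ and $W_{k_*}=W_*+O(\lambda)$.

Take coordinates with $W_*=\operatorname{diag}(S,0)$. Run (5) with $G=G_*$ and the subspaces in (c), and let $J$ be the least index with $q_J=d$. Write $A_j=W_{k_*+1+j}$ and $\widehat A_j=\widehat W_{k_*+1+j}$. We prove the following statement for $0\le j\le J$.

> $(\mathrm H_j)$ The matrix $A_j$ equals $W_*+O(\lambda)$ and has rank $r+q_j$. Its lower right $d\times d$ block is $\lambda Z_j+O(\lambda^2)$. The projectors onto its column and row spaces are within $O(\lambda)$ of those onto $\mathbb R^r\oplus\mathcal U_j$ and $\mathbb R^r\oplus\mathcal V_j$.

**Step 2 – The first new directions.** By Lemma 1,
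$$\Delta:=\widehat W_{k_*}-\mathcal T_r\widehat W_{k_*}=-\lambda^2\big(\operatorname{diag}(0,N_*)+O(\lambda)\big).$$
The rank increases by the definition of $k_*$, and by (b) it increases by exactly $s$. So $A_0=\mathcal T_r\widehat W_{k_*}+\mathcal T_s\Delta$. The two summands have mutually orthogonal column spaces and mutually orthogonal row spaces. By the gap in (b), the spaces of $\mathcal T_s\Delta$ are within $O(\lambda)$ of $\mathcal U_0$ and $\mathcal V_0$.

The first summand has rank $r$ and equals $W_*+O(\lambda)$. By (7), its lower right block is $O(\lambda^2)$ and its spaces are within $O(\lambda)$ of $\mathbb R^r$. This proves $(\mathrm H_0)$.

**Step 3 – The cascade.** Assume $(\mathrm H_j)$ with $j<J$. By (2) and (5), the lower right $d\times d$ block of $\widehat A_j$ is $\lambda Z_{j+1}+O(\lambda^2)$. This remainder is as large as the threshold, so we must show that it creates no further directions.

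Choose orthogonal $R,R'=I+O(\lambda)$ such that $RA_jR'$ has column space exactly $\mathbb R^r\oplus\mathcal U_j$ and row space exactly $\mathbb R^r\oplus\mathcal V_j$. We have
$$R\widehat A_jR'=\widehat A_j+(R-I)W_*+W_*(R'-I)+O(\lambda^2),$$
so this changes the lower right block only by $O(\lambda^2)$.

Split the rows as $\mathbb R^r\oplus\mathcal U_{j+1}\oplus\mathcal U_{j+1}^\perp$ and the columns as $\mathbb R^r\oplus\mathcal V_{j+1}\oplus\mathcal V_{j+1}^\perp$. Let $\Phi=F(W_*)$. By regularity, $Z_{j+1}=\operatorname{diag}(Z^\circ,0)$ with $Z^\circ$ invertible. Therefore
$$R\widehat A_jR'=\begin{pmatrix}S+O(\lambda)&O(\lambda)&\lambda\Phi_{13}+O(\lambda^2)\\ O(\lambda)&\lambda Z^\circ+O(\lambda^2)&O(\lambda^2)\\ \lambda\Phi_{31}+O(\lambda^2)&O(\lambda^2)&0\end{pmatrix}.$$
The last block is exactly zero, because it is part of the normal block at $RA_jR'$. The leading $2\times2$ block matrix $H$ has inverse
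$$H^{-1}=\begin{pmatrix}S^{-1}+O(\lambda)&O(1)\\O(1)&O(\lambda^{-1})\end{pmatrix}.$$
Thus $\sigma_{\min}(H)\ge c\lambda$, both multipliers in (7) are $O(\lambda)$, and the Schur complement of $H$ is
$$-\lambda^2\Phi_{31}S^{-1}\Phi_{13}+O(\lambda^3).$$

The matrix $\Phi_{31}S^{-1}\Phi_{13}$ represents $P_{\mathcal U_{j+1}}^\perp N_*P_{\mathcal V_{j+1}}^\perp$. Since $\mathcal U_{j+1}\supseteq\mathcal U_0$, its norm is at most $e_s(N_*)<\kappa$. For small $\lambda$, (7) now gives
$$\sigma_{r+q_{j+1}}(\widehat A_j)\ge c\lambda/2>\vartheta,\qquad e_{r+q_{j+1}}(\widehat A_j)\le\lambda^2e_s(N_*)+O(\lambda^3)<\vartheta .$$
If $q_{j+1}=d$, the third block row and column are empty and the second inequality is trivial.

Hence $A_{j+1}=\widehat A_j+O(\lambda^2)$ has rank $r+q_{j+1}$. Its Schur complement with respect to the leading $r\times r$ block is $\lambda(Z_{j+1}+O(\lambda))$ and has the same rank as $Z_{j+1}$. The spaces of this complement are therefore within $O(\lambda)$ of $\mathcal U_{j+1}$ and $\mathcal V_{j+1}$. Applying (7) once more proves $(\mathrm H_{j+1})$. As $J<d$, all constants stay bounded.

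**Step 4 – No further truncation.** The matrix $A_J$ is invertible. For $j\ge J$, as long as nothing has been truncated since $A_J$,
$$\widehat A_j=A_j+\lambda F(A_j)+O(\lambda^2),\qquad Z_{j+1}=Z_j+G_*.$$
Summation gives $\widehat A_j=W_*+O((j+1)\lambda)$, with lower right block
$$\lambda Z_{j+1}+O((j+1)^2\lambda^2).$$
While $(j+1)\lambda$ is small, the same expansion holds for the Schur complement of the leading $r\times r$ block.

For $j>J$, every $Z_j$ is invertible, and $Z_j/j$ tends to the invertible matrix $G_*$. Hence $\sigma_d(Z_j)\ge cj$. So there is $\delta>0$ such that, for small $\lambda$,
$$\sigma_n(\widehat A_j)\ge c(j+1)\lambda/2>\vartheta\qquad\text{whenever }(j+1)\lambda\le\delta .$$

Until a truncation occurs, the standard Euler estimate keeps the iterates within $O(\lambda)$ of $X$. On $[t_*+\delta/2,T]$, the value $\sigma_n(X)$ is bounded below, so no truncation occurs there either. This proves the error bound and the rank formula.

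**Step 5 – Nondegeneracy is generic.** Call $(W,f)$ *good* if the nonzero singular values of $N(W,f)$ are simple and $G(W,f)$ is regular for the leading $s$-dimensional singular subspaces of $N$, for every $1\le s\le\operatorname{rank}N$.

Fix $W$ and let $m=\min(r,d)$. As $(f_{21},f_{12})$ varies, $N=f_{21}S^{-1}f_{12}$ takes every value of rank at most $m$. The discriminant of $x^{m-d}\det(xI-N^\top N)$ is thus a nonzero polynomial in $(f_{21},f_{12})$, and simplicity holds almost everywhere. The block $G=f_{22}$ varies independently. By Lemma 4 and Fubini's theorem, almost every pair is good.

For fixed $\Gamma$ and $t$, the map $W_0\mapsto Y(t)$ is a $C^1$ diffeomorphism between open subsets of $\mathcal M_r$, so it preserves null sets. By Fubini's theorem, for almost every $(W_0,\Gamma)$ the pair $(Y(t),F(Y(t)))$ is good at $t=0$ and at almost every $t<T_Y$.

Fix such data. The function $\phi^2$ is $C^1$, so its critical values and its values at bad times form a null set. Exclude every $\kappa$ whose square lies in this set. Also exclude the finitely many values $e_i(N(W_0,F(W_0)))$, $i\ge0$. For any remaining $\kappa$, either $\phi(0)>\kappa$, or $\phi<\kappa$ throughout, or $\phi$ first reaches $\kappa$ at a good time $t_*>0$ with positive derivative. In each case the data are nondegenerate. ∎

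## D Stochastic gradients

We use two estimates. The first is that, for every matrix $A$,
$$\operatorname{vol}\{H:\|H\|\le R,\ \sigma_n(A+H)\le\eta\}\le C_n\,\eta\,R^{n^2-1}. \tag{12}$$
This is the usual column-distance argument (Rudelson and Vershynin, 2008). Some column of $A+H$ lies within $\sqrt n\,\eta$ of the span of the others. Given those others, it is confined to a slab of width $2\sqrt n\,\eta$, and Fubini's theorem gives (12).

The second is due to Bobkov and Chistyakov (2014): a sum of $\ell$ independent random vectors in $\mathbb R^m$, each with density at most $\beta$, has density at most $\beta(e/\ell)^{m/2}$.

Combining both with Chebyshev's inequality for the centred sum gives
$$\omega_\ell:=\sup_{A,W}\mathbb P\Big(\sigma_n\Big(A+\sum_{i=1}^\ell f(W,\xi_i)\Big)\le3B\Big)\le\frac{\ell B^2}{R^2}+C\ell^{-n^2/2}R^{n^2-1}.$$
With $R=\ell^{1/2+1/(2n^2)}$, we obtain $\omega_\ell\to0$.

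**Proof of Theorem 3.** By passing to subsequences, we may assume also in part 1 that $\vartheta/\lambda^2\to\kappa\in[0,\infty]$. If $\kappa=\infty$, Lemmas 1 and 2 prove both parts. So let $\vartheta=O(\lambda^2)$.

Let $\mathcal F_k=\sigma(\xi_0,\dots,\xi_{k-1})$, so that $k_*+1$ is a stopping time. Put $T_1=T$ if $T<T_Y$, and otherwise choose $T_1\in(t_*,T_Y)$. Apply Lemma 2 on $[0,T_1]$, with compact set $\mathcal K$.

**Step 1 – The excess rank doubles.** Suppose that $W_k$ is within $c_0\lambda$ of $\mathcal K$ and has rank $r+q$, with $1\le q<d$. Condition on $\mathcal F_k$ and use singular vector bases of $W_k$, split into blocks of sizes $r$, $q$ and $d-q$. This orthogonal change of variables preserves the density bound for $f=f_k$. The Schur complement of the first block of $\widehat W_k$ is
$$\lambda\begin{pmatrix}\Lambda+f_{22}&f_{23}\\f_{32}&0\end{pmatrix}+O(\lambda^2),$$
where $\Lambda$ is determined by $W_k$ and $\|\Lambda\|\le c_0$.

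Put $q'=\min(2q,d)$. If $\operatorname{rank}W_{k+1}<r+q'$, then $\sigma_{r+q'}(\widehat W_k)\le\vartheta$. By (7) and a translation of $f_{22}$, the conditional probability of this event is at most
$$\beta\operatorname{vol}\Big\{f:\|f\|\le B+c_0,\ \sigma_{q'}\begin{pmatrix}f_{22}&f_{23}\\f_{32}&0\end{pmatrix}\le C\lambda\Big\}.$$
This bound does not depend on $W_k$. It tends to zero because almost every matrix of this pattern has rank $q'$. Indeed, a $q'\times q'$ minor is nonzero when $f_{22}=I$ and $f_{32}=f_{23}^\top$ has full rank.

Each iteration moves by at most $2B\lambda$ for small $\lambda$. We may therefore apply the estimate $\lceil\log_2d\rceil$ times, starting at $k_*+1$. Outside an event of vanishing probability, $k_*\lambda\le T_1$ implies that rank $n$ is reached by the index $k_*+1+\lceil\log_2d\rceil$.

**Step 2 – Full rank persists.** Let $k_1$ be the first index of rank $n$. For $k\ge k_1$, let $\overline W_k$ be the untruncated stochastic gradient iterates from $W_{k_1}$, with the same samples. They agree with GeoLoRA until the first $k>k_1$ with $\sigma_n(\overline W_k)\le\vartheta$. By (12), on $\{k\ge k_1\}$,
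$$\mathbb P\big(\sigma_n(\overline W_{k+1})\le\vartheta\mid\mathcal F_k\big)\le C\,\frac{\vartheta}{\lambda}\,\mathbf 1\{\sigma_n(\overline W_k)\le2B\lambda\}. \tag{13}$$

Fix $\ell$. The Lipschitz bound gives
$$\Big\|\overline W_{k+\ell}-\overline W_k-\lambda\sum_{i=0}^{\ell-1}f(\overline W_k,\xi_{k+i})\Big\|\le LB\ell^2\lambda^2 .$$
For small $\lambda$, it follows that
$$\mathbb P\big(\sigma_n(\overline W_{k+\ell})\le2B\lambda\mid\mathcal F_k\big)\le\omega_\ell .$$
Now sum (13) over $k_1\le k\le T/\lambda$, bounding the first $\ell$ indicators by one. The probability of a truncation is at most
$$C\frac\vartheta\lambda\Big(\ell+\frac{T\omega_\ell}{\lambda}\Big)\le C'(\lambda\ell+T\omega_\ell).$$
Let $\lambda\to0$ and then $\ell\to\infty$. Together with Step 1, this proves part 1.

**Step 3 – The switching time.** The map $W\mapsto N(W,f(W,\xi))$ is Lipschitz on $\mathcal K$, uniformly in $\xi$, so $\phi$ is continuous. On a compact subinterval of $[0,t_*)$, it stays below $\kappa$ by a positive margin. By Lemmas 1 and 2, the rank does not change there, with probability tending to one. This settles part 2 if $T<t_*$. Otherwise we may assume $t_*<T_1$, after enlarging $T$ if necessary.

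Given $\delta>0$, choose $t'\in(t_*,\min(t_*+\delta,T_1))$ and $\gamma>0$ with $\phi(t')>\kappa+2\gamma$. The independent events
$$\|N(Y(t'),f(Y(t'),\xi_k))\|>\kappa+2\gamma$$
have a common positive probability. A fixed small time interval around $t'$ contains order $1/\lambda$ indices, so one of these events occurs in it with probability tending to one.

If the interval is small enough and the rank has not increased earlier, Lemmas 1 and 2 give $e_r(\widehat W_k)>(\kappa+\gamma)\lambda^2>\vartheta$ at that index, again with probability tending to one. Hence $k_*\lambda\to t_*$ and $W_{k_*}\to W_*$ in probability.

**Step 4 – The limit.** By Step 1, $k_1\lambda\to t_*$ and $W_{k_1}\to W_*$ in probability. By Step 2, the later iterates are untruncated stochastic gradient iterates with probability tending to one. The Doob and Gronwall argument of Lemma 2, applied with the field $F$, shows that they converge uniformly in probability to the full flow from $W_*$. Before $k_*$, Lemma 2 gives convergence to $Y$. This proves part 2. ∎
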